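# The Decoding Complexity of Disjunct Designs for Threshold Group Testing with Inhibitors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Threshold group testing with inhibitors is usually carried out with a disjunct matrix. With $n$ items, at most $d$ positives, at most $h$ inhibitors, thresholds $l<u$ for positives and threshold $k$ for inhibitors, Chang, Fu, and Shih decode any sufficiently disjunct matrix with $t$ rows in $O(t\,n^{\min\{d,\,h+u-k+1\}})$ time. In this article we ask whether this exhaustive search is necessary. For fixed parameters, we lower the exponent to $\min\{d-l,\ h+u-k+1\}$. Under the randomized Strong Exponential Time Hypothesis, we prove that no decoder for all such matrices has a smaller exponent, even when $t=O(\log n)$, unless the running time is already linear in the size of the matrix. In the same sense we determine the exponent for every fixed strength of disjunctness, both for approximating the positives and for identifying the inhibitors. For growing $d=h$ in the 1-inhibitor model, we give explicit disjunct matrices that are at least as hard to decode as products of two primes are to factor.

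**Key words:** decoding complexity, disjunct matrix, inhibitor, pooling design, threshold group testing.

## 1. INTRODUCTION

Group testing, which goes back to Dorfman (1943), locates a few positive items in a large population by testing pools of items. A nonadaptive algorithm, or pooling design, fixes all pools beforehand and then decodes the outcomes. In the classical model, a disjunct matrix guarantees both that the positives are determined and that one pass over the matrix finds them. We study how much of the second guarantee survives in the presence of thresholds and inhibitors.

In the threshold model of Damaschke (2006), a pool is positive if it has at least $u$ positives, negative if it has at most $l$, and unpredictable in between. With $g=u-l-1$, one can only ask for a *$g$-approximate set*, that is, a set with at most $g$ false positives and $g$ false negatives. Chen and Fu (2009) found such a set from any suitable disjunct matrix by examining all $u$-subsets of the items. The refined decoders of Bui et al. (2021) also examine all $u$-subsets. Cheraghchi (2013) reduced the number of tests by using a weaker kind of matrix.

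Inhibitors were introduced by Farach et al. (1997). In the $k$-inhibitor model of De Bonis and Vaccaro (2003), a pool with $k$ or more inhibitors is negative whatever else it contains. Known decoders that rely only on ordinary disjunctness search through candidate sets of inhibitors or of positives (D'yachkov et al., 2001; Hwang and Chang, 2007). Faster decoding has been obtained by asking more of the design. Examples are the inclusive matrices of Chang et al. (2010) and Mizunuma and Fujiwara (2026), and the product constructions of Bui et al. (2018).

The work closest to ours is that of Chang et al. (2013), who treat thresholds and inhibitors together. For an arbitrary $(d+h-l-k+1,u;2e+1]$-disjunct matrix with $t$ rows and up to $e$ errors, they give two decoders, with running times $O(tn^{d})$ and $O(tn^{h+u-k+1})$. For an $(h-k+1,u+k;2e+1]$-disjunct matrix, they identify the inhibitors by a test on each $k$-subset, which takes $O(tn^k)$ time. Are these exponents forced by the problem, and would a more strongly disjunct matrix lower them? We know of no earlier lower bound on the time needed to decode such matrices. The hardness results of Du and Ko (1987) concern other tasks, such as recognizing a valid design.

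We answer both questions. Put $a=d-l$ and $b=h-k+1$. For fixed parameters, every $(w,v;2e+1]$-disjunct matrix can be decoded in $O(tn^\kappa)$ time, where $\kappa$ is given in Table 1 (Theorems 8 and 9).

**Table 1. The decoding exponent**

| Task | Strength of the design | $\kappa$ |
|---|---|---|
| $g$-approximate set | $w\ge a+b$, $\ u\le v<u+k$ | $\min\{a,\ u+b\}$ |
| $g$-approximate set | $w\ge a+b$, $\ v\ge u+k$ | $\min\{a,\ u+b,\ \max\{u,k\}\}$ |
| all inhibitors (at least $k$ present) | $b\le w<a+b$, $\ v\ge u+k$ | $\min\{k,\ u+b\}$ |
| all inhibitors (at least $k$ present) | $w\ge a+b$, $\ v\ge u+k$ | $\min\{k,\ u+b,\ \max\{a,b+g\}\}$ |

Under the randomized Strong Exponential Time Hypothesis (rSETH), whenever $\kappa\ge2$, no algorithm decodes all such matrices in $O(n^{\kappa-\varepsilon})$ time. This holds even for matrices with at most $C\log n$ rows, where $C$ depends on $\varepsilon$ and the parameters (Theorem 13). When $\kappa=1$, our running time is linear in the size of the matrix. Outside the ranges of Table 1, disjunctness does not determine the answer at all (Remark 14).

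Thus, under rSETH, the bound of Chang et al. (2013) for positives has the right exponent when $l=0$, while for $l>0$ the term $d$ can be replaced by $d-l$. The gain appears even without inhibitors: for $l=8$, $u=10$, and $d=12$, the exponent falls from 10 to 4. No fixed increase of $w$ beyond $a+b$ lowers the exponent. Increasing $v$ does nothing until $v=u+k$, and then the exponent is at most $\max\{u,k\}$, whatever $d$ and $h$ are. The lower bounds concern decoders that must work for every disjunct matrix, so they show that the faster methods above need their extra structure.

Section 2 contains definitions and quoted results. Section 3 gives the decoders and Section 4 the matching lower bounds. In Section 5 we let $d$ and $h$ grow and give a fixed family of designs whose decoding is at least as hard as factoring.

**Notation.** $D$ and $I$ are the disjoint sets of positives and inhibitors among $n$ items, with $u\le s:=|D|\le d$ and $|I|\le h$. A pool must be positive if it has at least $u$ positives and fewer than $k$ inhibitors. It must be negative if it has at most $l$ positives or at least $k$ inhibitors. Otherwise both outcomes are permitted. At most $e$ outcomes violate these rules. We assume $0\le l<u$, $k\ge1$, and $h\ge k-1$; the case $h=k-1$ is threshold testing with no effective inhibitors. Except in Section 5, the numbers $d,h,l,u,k,e,w,v$ are constants.

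## 2. PRELIMINARIES

We identify each row of a 0-1 matrix with the pool of items whose columns have a 1 in that row.

**Definition 1.** A matrix with $n\ge w+v$ columns is *$(w,v;z]$-disjunct* if, for all disjoint sets $X,Y$ of items with $|X|=v$ and $|Y|=w$, at least $z$ rows contain $X$ and avoid $Y$.

The same then holds whenever $|X|\le v$ and $|Y|\le w$. For $i\in\{0,1\}$, let $\tau_i(X,Y)$ be the number of pools with outcome $i$ that contain $X$ and avoid $Y$, where 1 means positive. For sets of bounded size, it is computed in $O(t)$ time.

**Definition 2.** The input of each problem below is a $t\times n$ $(w,v;2e+1]$-disjunct matrix and an outcome vector produced by some pair $(D,I)$.

- $\mathrm{POS}(w,v)$, for $w\ge a+b$ and $v\ge u$: find $P$ with $|P\setminus D|\le g$ and $|D\setminus P|\le g$.
- $\mathrm{INH}(w,v)$, for $w\ge b$, $v\ge u+k$, and $h\ge k$: given that $|I|\ge k$, find $I$.

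The condition $|I|\ge k$ is needed because fewer inhibitors affect no test.

The hypothesis rSETH states that for every $\eta>0$ there is a $q$ such that no bounded-error randomized algorithm decides satisfiability of $q$-CNF formulas with $N$ variables in $O(2^{(1-\eta)N})$ time. We use it in the following standard form.

**Lemma 3.** *Assume rSETH. For every $\eta>0$ there are $q$ and $\gamma$ such that no bounded-error randomized algorithm finds, in $O(2^{(1-\eta)N})$ time, the satisfying assignment of every uniquely satisfiable $q$-CNF formula with $N$ variables and at most $\gamma N$ clauses.*

**Proof.** Calabro et al. (2008) proved that rSETH is equivalent to its restriction to formulas with at most one satisfying assignment. By the sparsification lemma (Impagliazzo et al., 2001), a $q$-CNF formula can be written, in $2^{\eta N/2}\mathrm{poly}(N)$ time, as a disjunction of at most $2^{\eta N/2}$ $q$-CNF formulas on the same variables with $O(N)$ clauses each. If the original formula has at most one satisfying assignment, so does each of these.

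Suppose the lemma fails for $\eta$. Run the resulting algorithm on each sparse formula with a time limit, and check its answers. For every $q$, this solves the restricted problem in $2^{(1-\eta/2)N}\mathrm{poly}(N)$ time, a contradiction. ∎

We also need algebraic-geometric codes. Write $\mathcal L(\sigma)$ for the space of functions whose only pole is at a given place $P_\infty$ and has order at most $\sigma$.

**Theorem 4** (Garcia and Stichtenoth, 1996; Shum et al., 2001). *Fix a prime $p\ge7$. For every $r\ge1$ there is a function field over $\mathbb F_{p^2}$ of genus at most $p^r$ with a rational place $P_\infty$ and $(p-1)p^r$ further rational places. For $\sigma<(p-1)p^r$, the values of a basis of $\mathcal L(\sigma)$ at these further places can be computed in time polynomial in $p^r$.*

By the Riemann–Roch theorem, $\dim\mathcal L(\sigma)\ge\sigma+1-p^r$. A nonzero member of $\mathcal L(\sigma)$ has at most $\sigma$ zeros, and a product of $m$ members lies in $\mathcal L(m\sigma)$.

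## 3. FASTER DECODING ALGORITHMS

Throughout this section the matrix is $(w,v;2e+1]$-disjunct. We use two kinds of small sets.

- A *blocker* is a set $Z$ with $|Z|\le a$ and $\tau_1(\emptyset,Z)\le e$.
- A *certificate* is a pair $(X,S)$ of disjoint sets with $|X|=u$, $|S|\le b$, and $\tau_0(X,S)\le e$.

Certificates are essentially the pairs examined by Chang et al. (2013). Parts (i), (ii), and (iv) of Lemma 6 below follow their Lemmas 6 and 10.

**Lemma 5.** *Let $w\ge a+b$ and $v\ge u$. Every $(s-l)$-subset of $D$ is a blocker, and every blocker $Z$ satisfies $|D\setminus Z|\le u-1$.*

**Proof.** A pool avoiding $s-l$ positives has at most $l$ positives, so it is positive only by error. For the second claim, suppose that $D\setminus Z$ contains a $u$-set $X$. Choose $S\subseteq I$ of size $\min\{b,|I|\}$, so that $|I\setminus S|<k$. At least $2e+1$ pools contain $X$ and avoid $Z\cup S$. At least $e+1$ of them are positive, so $Z$ is not a blocker. ∎

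**Lemma 6.**

1. *If $X$ is a $u$-subset of $D$, and $S\subseteq I$ satisfies $|S|\le b$ and $|I\setminus S|<k$, then $(X,S)$ is a certificate.*
2. *If $w\ge a+b$ and $v\ge u$, then every certificate has $|X\setminus D|\le g$.*
3. *If $w\ge b$ and $v\ge u+k$, then every certificate has $|I\setminus S|<k$.*
4. *If $w\ge b$ and $v\ge u+k$, then a $k$-set $B$ has $\tau_1(B,\emptyset)\le e$ exactly when $B\subseteq I$.*

We refer to these parts as (i)–(iv).

**Proof.** (i) A pool containing $X$ and avoiding $S$ is negative only by error.

(ii) Otherwise $|X\cap D|\le l$, so $D\setminus X$ contains a set $Y$ of size $s-l$. At least $2e+1$ pools contain $X$ and avoid $Y\cup S$. Each has at most $l$ positives, so $\tau_0(X,S)>e$.

(iii) Otherwise $I\setminus S$ contains a $k$-set $B$. At least $2e+1$ pools contain $X\cup B$ and avoid $S$, so $\tau_0(X,S)>e$.

(iv) If $B\subseteq I$, a pool containing $B$ is positive only by error. If not, then $|B\cap I|<k$, so there is $S\subseteq I\setminus B$ with $|S|\le b$ and $|I\setminus S|<k$. Let $X$ be a $u$-subset of $D$. At least $2e+1$ pools contain $B\cup X$ and avoid $S$, so $\tau_1(B,\emptyset)>e$. ∎

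Call a list of sets, each of size at most $d$, *adequate* if it has an initial segment with two properties:

- every set in the segment has at most $g$ items outside $D$;
- for some $r$ with $g+1\le r\le s$, the segment includes all $r$-subsets of $D$.

The decoder need not know $r$ or where the segment ends. This matters because $s$ is unknown. Algorithm 1 first traps almost all of $D$ in a set $K$ of bounded size, in the spirit of the enlargement step of Damaschke (2006), and then searches near $K$.

```
Algorithm 1: APPROXIMATE-FROM-LIST
1: K ← ∅
2: for each set Z of the list, in order, do
3:    if |Z \ K| > g and K has been enlarged fewer than d times
      then K ← K ∪ Z
4: end for
5: return a smallest set P such that u ≤ |P| ≤ d, |P \ K| ≤ g,
   and all (|P| − l)-subsets of P are blockers
```

**Lemma 7.** *Let $w\ge a+b$ and $v\ge u$. On an adequate list, Lines 1–4 produce a set $K$ with $|K|\le d^2$ and $|D\setminus K|\le g$, and Line 5 returns a $g$-approximate set in $O(tn^g)$ time.*

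**Proof.** Clearly $|K|\le d^2$. Each enlargement within the initial segment adds at least $g+1$ items, of which at most $g$ lie outside $D$, so it adds a new positive. If $d$ enlargements occur there, then $D\subseteq K$. Otherwise every set of the segment has at most $g$ items outside the final $K$. In particular, no $r$-subset of $D$ contains $g+1$ items of $D\setminus K$, and hence $|D\setminus K|\le g$.

Line 5 examines $O(n^g)$ sets. By Lemma 5, $D$ is among those that qualify, so $|P|\le s$. Suppose that $|D\setminus P|\ge g+1$, and choose a $u$-set $X\subseteq D$ with at least $g+1$ items outside $P$. Then $|X\cap P|\le l$, so some $(|P|-l)$-subset of $P$ avoids $X$. This subset is a blocker missing $u$ positives, contrary to Lemma 5. Thus $|D\setminus P|\le g$, and $|P|\le|D|$ gives $|P\setminus D|\le g$. ∎

**Theorem 8.** *$\mathrm{POS}(w,v)$ can be solved deterministically in $O(tn^\kappa)$ time, with $\kappa$ as in the first two rows of Table 1.*

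**Proof.** Since $g<\min\{a,u\}\le\kappa$, it suffices by Lemma 7 to build an adequate list in the stated time. There are three ways to build one, and we use the cheapest that applies.

First, list all blockers in order of increasing size, in $O(tn^a)$ time. Take as the initial segment those of size at most $s-l$. By Lemma 5, the segment includes all $(s-l)$-subsets of $D$, and $s-l\ge g+1$. By the same lemma, each member $Z$ of the segment has
$$|Z\setminus D|\le (s-l)-(s-u+1)=g .$$

Second, list the first components of all certificates, in $O(tn^{u+b})$ time. By Lemma 6(i) and (ii), this list is adequate with $r=u$.

Third, suppose that $v\ge u+k$. In $O(tn^k)$ time, form the union $I'$ of all $k$-sets $B$ with $\tau_1(B,\emptyset)\le e$. By Lemma 6(iv), $I'=I$ if $|I|\ge k$, and $I'=\emptyset$ otherwise. Now list the first components of the certificates with $S\subseteq I'$, in $O(tn^u)$ time. By Lemma 6(i), all $u$-subsets of $D$ still appear, so the list is adequate. ∎

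**Theorem 9.** *$\mathrm{INH}(w,v)$ can be solved deterministically in $O(tn^\kappa)$ time, with $\kappa$ as in the last two rows of Table 1.*

**Proof.** Lemma 6(iv) gives the bound $O(tn^k)$.

Alternatively, list all certificates in $O(tn^{u+b})$ time and look at their second components. By Lemma 6(iii), each contains at least $|I|-k+1\ge1$ inhibitors. By Lemma 6(i), every $(|I|-k+1)$-subset of $I$ occurs. Hence the second components of minimum size are exactly these subsets, and their union is $I$.

Finally, let $w\ge a+b$. Compute $K$ from the list of blockers in $O(tn^a)$ time. Every $u$-subset $X$ of $D$ has $|X\setminus K|\le g$. So the preceding argument remains valid if we list only the certificates with $|X\setminus K|\le g$, and this takes $O(tn^{b+g})$ time. ∎

## 4. HARD POOLING DESIGNS

To prove a lower bound, we must write down correct outcomes for a sample that we cannot find. We must also do so on enough pools to make the matrix disjunct. We first hide the sample in a system of local checks, and then use every pool whose outcome these checks allow us to predict.

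**Definition 10.** Let $c\ge m\ge2$. A *puzzle* has $c$ disjoint classes of $R$ items each, and $L$ positions. At each position, every class is partitioned into at most $\Lambda$ *cells*, and certain $m$-sets of cells from distinct classes are *accepted*. A set of items is *spread* if it has at most one item in each class. A spread $m$-set *passes* a position if its cells there are accepted.

The puzzle is *$\delta$-valid with solution $U^*$*, where $U^*$ has one item in each class, if the following hold.

- (P1) Every $m$-subset of $U^*$ passes every position.
- (P2) Every other spread $m$-set passes at most $\delta L$ positions.
- (P3) Two distinct items share a cell in at most $\delta L$ positions.

The next proof combines the reduction from satisfiability to orthogonal vectors (Williams, 2005) with the distributed PCP method of Abboud et al. (2017). We use the algebraic-geometric form of that method, due to Rubinstein (2018) and extended to several players by Karthik et al. (2019). We add an interpolation step so that *any* $m$ classes can check the whole formula.

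**Lemma 11.** *Fix $c\ge m\ge2$, $\delta,\eta\in(0,1)$, $q$, and $\gamma$. Let $\varphi$ be a uniquely satisfiable $q$-CNF formula with $N$ variables and at most $\gamma N$ clauses, where $N$ is large. One can generate at most $2^{\eta N}$ puzzles, in $R\cdot\mathrm{poly}(N)$ time each, with $R=\Theta(2^{N/m})$, $L=\Theta(N)$, and $\Lambda=O(1)$, at least one of which is $\delta$-valid. From any one item of its solution, the satisfying assignment can be found in $R^{m-1}\mathrm{poly}(N)$ time.*

**Proof.** *Classes.* Let $E$ be a field of size $2^\rho\ge c$, with distinct elements $\zeta_1,\dots,\zeta_c$. By adding $O(1)$ variables fixed by unit clauses, assume that $N=m\rho\theta$ for an integer $\theta$. Regard an assignment as the coefficients of $\theta$ polynomials over $E$ of degree less than $m$, with $\rho$ variables per coefficient. Class $i$ is a copy of $E^\theta$, so $R=2^{N/m}$. An assignment selects in class $i$ the vector of values of its polynomials at $\zeta_i$. Let $U^*$ be the set selected by the satisfying assignment.

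By interpolation, each spread $m$-set $Z$ is selected by exactly one assignment $\alpha(Z)$. Thus $\alpha(Z)$ satisfies $\varphi$ exactly when $Z\subseteq U^*$. Given one item of $U^*$, we can therefore find the satisfying assignment by trying all choices in $m-1$ other classes.

*Vectors.* Fix the set $J$ of classes met by $Z$. Whether $\alpha(Z)$ violates a given clause depends on at most $q$ entries of each item of $Z$. Create one coordinate for each triple consisting of an $m$-set $J$ of classes, a clause, and a choice of these entries that violates the clause. In this coordinate, let the vector $\nu(x)$ of an item $x$ be 1 if the class of $x$ is in $J$ and $x$ has the entries chosen for its class, and 0 otherwise. Then, for every spread $m$-set $Z$,

$$Z\not\subseteq U^*\iff\text{the vectors }\nu(x),\ x\in Z,\text{ have a common 1.}\tag{1}$$

Append $N/m$ further coordinates for each class. In these, the items of that class write their names in binary and all other items write zeros. Since $m\ge2$, this preserves (1), and it makes $\nu$ injective on each class. The vectors have length $M=\Theta(N)$.

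*Cells.* Put $A=\lceil m/\delta\rceil$. Let $H\ge4A$ be a large constant, and let $p$ be a prime with $H<p\le2H$. Cut each $\nu(x)$ into $H$ blocks of length $Q=\lceil M/H\rceil$, padding with zeros. Choose $r$ with $p^r\le4AQ<p^{r+1}$, and set
$$\sigma=Q+p^r,\qquad L=A\sigma .$$
Then $Q\le L\le5A^2Q$ and $L<p^{r+1}/2\le(p-1)p^r$. Take as positions $L$ rational places other than $P_\infty$ from Theorem 4. A nonzero member of $\mathcal L(m\sigma)$ vanishes in at most $m\sigma\le\delta L$ positions.

In particular, evaluation is injective on $\mathcal L(\sigma)$, whose dimension exceeds $Q$. Gaussian elimination therefore gives $Q$ *information positions* at which the values of a member of $\mathcal L(\sigma)$ can be prescribed freely. For $1\le\beta\le H$, choose $f_{x,\beta}\in\mathcal L(\sigma)$ whose values at these positions form block $\beta$ of $\nu(x)$. Two items of a class share a cell at position $j$ if their vectors $(f_{x,\beta}(j))_{\beta\le H}$ agree. Thus $\Lambda=p^{2H}$. Distinct items of a class differ in some block, so (P3) holds.

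*Accepted sets.* For a spread $m$-set $Z$, put
$$\Phi_Z=\sum_{\beta=1}^{H}\prod_{x\in Z}f_{x,\beta}\ \in\ \mathcal L(m\sigma).$$
The value $\Phi_Z(j)$ depends only on the cells of $Z$ at $j$. At an information position, it counts the blocks in which the vectors have a common 1 in the corresponding coordinate. This count is less than $p$. By (1), $\Phi_Z$ vanishes at all information positions exactly when $Z\subseteq U^*$.

Generate one puzzle for each choice of vectors $\mu_J\in\mathbb F_{p^2}^{L}$, where $J$ ranges over the $m$-sets of classes. In this puzzle, a spread $m$-set $Z$ meeting the classes $J$ passes position $j$ if $\Phi_Z(j)=\mu_J(j)$.

Consider the choice in which each $\mu_J$ lists the values of $\Phi_{Z^*}$, where $Z^*$ is the part of $U^*$ in the classes $J$. Then (P1) holds. For any other $Z$ in those classes, $\Phi_Z-\Phi_{Z^*}$ is a nonzero member of $\mathcal L(m\sigma)$, which gives (P2).

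The number of puzzles is at most $(2H)^{10A^2Q\binom cm}$. The bound $M=O(N)$ does not depend on $H$, so this is at most $2^{\eta N}$ if $H$ is a sufficiently large constant. ∎

We now turn a puzzle into a pooling design. A *layout* consists of $s$ positive classes, with union $V$, and $h$ inhibitor classes, with union $W$. Each class is either *hidden*, meaning that it is one of the $c$ classes of the puzzle, or *known*, meaning that it is a single new item. A known item forms its own cell at every position. The *true* items are the known items and those of $U^*$. Let $D$ and $I$ be the true items in $V$ and in $W$, respectively. We use three layouts.

- **Layout A.** Here $s=d$ and all classes are hidden. The number $m$ is the minimum of $u+b$, $a$, and $k$, where $a$ is omitted if $w<a+b$ and $k$ is omitted if $v<u+k$.
- **Layout B.** Here $s=d$, the positive classes are hidden, the inhibitor classes are known, and $m=\min\{a,u\}$.
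- **Layout C.** Here $s=u$, exactly $l+1$ positive classes are known, the other $g$ positive classes and all inhibitor classes are hidden, and $m=\min\{k,b+g\}$.

In each case $c\ge m$, and we use the layout only when $m\ge2$.

A *scenario* at position $j$ chooses one cell in every class so that any $m$ chosen cells in hidden classes are accepted. Let $T$ be a union of cells at $j$. Count the chosen cells in $T\cap V$ as positives and those in $T\cap W$ as inhibitors. The scenario *permits* the outcomes that the model permits for these counts.

The design is defined as follows. For each position $j$ and each union $T$ of cells at $j$, if some outcome is permitted by all scenarios at $j$, include $T$ as a row and record such an outcome. This gives at most $2^{(s+h)\Lambda}L$ rows, and it does not require knowledge of $U^*$.

**Lemma 12.** *Let $\delta=2^{-(v+w+2)}$, and suppose that the puzzle is $\delta$-valid and $n\ge w+v$. In each of the three layouts, the recorded outcomes are correct for $(D,I)$, and the matrix is $(w,v;\lceil L/2\rceil]$-disjunct.*

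**Proof.** By (P1), the cells of the true items form a scenario at every position. Hence the recorded outcomes are correct.

Let $X,Y$ be disjoint, with $|X|=v$ and $|Y|=w$. Call a position *good* if the items of $X\cup Y$ lie in distinct cells, and every spread $m$-set of hidden items of $X\cup Y$ that passes the position is contained in $U^*$. By (P2) and (P3), at most $2^{v+w+1}\delta L=L/2$ positions are not good. It suffices to show that each good position supplies a row that contains $X$ and avoids $Y$.

Fix a good position. Let $\overline X$ and $\overline Y$ be the unions of the cells meeting $X$ and $Y$, respectively; they are disjoint. Both of the pools
$$T_1=(V\setminus\overline Y)\cup\overline X,\qquad T_0=(W\setminus\overline Y)\cup\overline X$$
contain $X$ and avoid $Y$. Suppose that neither is included as a row.

Call a subset of $X\cup Y$ *plausible* if a single scenario chooses the cells of all its items. A plausible set is spread. If it has at least $m$ hidden items, then all its items are true, because each of its hidden items belongs to an $m$-set that passes this good position.

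Some scenario forbids a negative outcome on $T_0$. It chooses at least $u$ cells in $\overline X\cap V$ and at most $k-1$ cells in $W\setminus\overline Y$, and so at least $b$ cells in $\overline Y\cap W$. Hence there is a plausible set

- $\Gamma$, consisting of $u$ items of $X\cap V$ and $b$ items of $Y\cap W$.

Likewise, some scenario forbids a positive outcome on $T_1$. It chooses at most $l$ cells in $V\setminus\overline Y$ or at least $k$ cells in $\overline X\cap W$. Hence there is at least one of the following plausible sets:

- $Z_1$, consisting of $s-l$ items of $Y\cap V$;
- $Z_2$, consisting of $k$ items of $X\cap W$.

The set $\Gamma$ is disjoint from $Z_1$ and from $Z_2$. If $\Gamma\cup Z_1$ consisted of true items, there would be $u+s-l>s$ positives. If $\Gamma\cup Z_2$ consisted of true items, there would be $b+k>h$ inhibitors. We now check each layout.

*Layout A.* Since $u+b\ge m$, the set $\Gamma$ is true. If $Z_1$ exists, then $w\ge a+b$, so $a\ge m$ and $Z_1$ is true. If $Z_2$ exists, then $v\ge u+k$, so $k\ge m$ and $Z_2$ is true. Either case is a contradiction.

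*Layout B.* The sets $\Gamma$ and $Z_1$ have $u$ and $a$ hidden items, respectively, and $Z_2$ consists of known items. So each of these sets that exists is true, a contradiction.

*Layout C.* The set $\Gamma$ meets all $u$ positive classes, so it has $b+g\ge m$ hidden items and is true. In particular, $D\subseteq X$. If $Z_1$ exists, it meets $g+1$ positive classes and so contains a known positive. That item lies in both $X$ and $Y$, which is impossible. If $Z_2$ exists, it has $k\ge m$ hidden items and is true, again a contradiction. ∎

**Theorem 13.** *Assume rSETH. Fix the parameters of $\mathrm{POS}(w,v)$ or $\mathrm{INH}(w,v)$, and suppose that its exponent $\kappa$ in Table 1 is at least 2. For every $\varepsilon>0$ there is a constant $C$ such that no bounded-error randomized algorithm solves the problem in $O(n^{\kappa-\varepsilon})$ time, even on inputs with $t\le C\log n$ and no erroneous outcomes.*

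**Proof.** We first choose a layout with $m=\kappa$. For the first and third rows of Table 1, take Layout A. For the second row, take A or B, since
$$\max\{\min\{a,k,u+b\},\ \min\{a,u\}\}=\min\{a,\ u+b,\ \max\{u,k\}\}.$$
For the fourth row, take A or C, since $g<u$ gives
$$\max\{\min\{a,k,u+b\},\ \min\{k,b+g\}\}=\min\{k,\ u+b,\ \max\{a,b+g\}\}.$$

In each case a correct output has at most $d+g+h$ items and includes an item of $U^*$. Indeed, in Layouts A and B a $g$-approximate set contains at least $d-g\ge1$ positives, all of them hidden. In Layouts A and C all inhibitors are hidden.

We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/(3m)$ and take $q,\gamma$ from Lemma 3. Given $\varphi$, generate the puzzles of Lemma 11, with $\delta$ as in Lemma 12, and build their designs. These have $n=\Theta(2^{N/m})$ columns and $O(N)$ rows, so $t\le C\log n$ for a constant $C$. For large $N$ we have $L/2\ge2e+1$. By Lemma 12, the valid puzzle then yields a legitimate input without errors.

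Suppose that a decoder with running time $O(n^{m-\varepsilon})$ exists for such inputs. Run it, with this time limit, on every design. For each of the first $d+g+h$ items of each output, attempt the recovery of Lemma 11, checking the results against $\varphi$. Whenever the decoder succeeds on the valid puzzle, we find the satisfying assignment. Since $m\ge2$ and $\varepsilon\le1$, the total time is
$$2^{\eta N}\bigl(n+n^{m-\varepsilon}+n^{m-1}\bigr)\,\mathrm{poly}(N)=2^{(1-2\eta)N}\mathrm{poly}(N).$$
This contradicts Lemma 3. ∎

**Remark 14.** The ranges of $w$ and $v$ in Definition 2 cannot be enlarged, whatever the running time. Apply the construction above with $s=d$, large hidden classes, $2e+1$ positions, singleton cells, and everything accepted. Then every choice of one item per class agrees with the recorded outcomes.

If $v<u$ or $w<a+b$, hide only the positive classes. If $w<b$ or $v<u+k$, hide only the inhibitor classes. In each case $\Gamma$ cannot coexist with $Z_1$ or $Z_2$, either because $X$ or $Y$ is too small or because there are too few known items. So the matrix is $(w,v;2e+1]$-disjunct. Yet in the first case no set is $g$-approximate for all choices of $D$, and in the second case $I$ is not determined.

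## 5. A FIXED DESIGN THAT IS HARD TO DECODE

In Section 4 the matrix depends on the formula, whereas in practice a design is chosen once and used many times. We now show that difficulty can come from the outcome vector alone when the parameters grow. We take the 1-inhibitor model without errors, so $u=k=1$ and $l=e=0$, and we let $h=d$. By Lemma 5 and the argument of Lemma 7, a $(2d,1;1]$-disjunct matrix determines $D$.

**Theorem 15.** *Let a Boolean circuit of fan-in at most two, with $d\ge2$ inputs and gates in total, compute an injective function $f$. In time polynomial in $d$ one can construct a $(2d,1;1]$-disjunct matrix with $n=d^3+4d$ columns and $O(d^2\log n)$ rows that has the following property. Given $f(\xi)$, one can compute in polynomial time the outcome vector of a sample with $d$ positives and $d$ inhibitors whose set of positives reveals $\xi$.*

**Proof.** Assign a Boolean variable to each input and gate. Write the gate conditions as $O(d)$ clauses, and add the clause $z\vee\neg z$ for every variable $z$. For each literal $\lambda$, create two items $x_\lambda$ and $y_\lambda$. For an input $\xi$, the positives are the $x_\lambda$ and the inhibitors are the $y_\lambda$, where $\lambda$ ranges over the literals that are true in the computation on $\xi$.

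For every literal $\mu$, every clause $G$, and every literal $\lambda$ of an output variable, use the following pools.

| Type | Pool | Outcome |
|---|---|---|
| 1 | $\{y_\mu\}$ | negative |
| 2 | $\{x_\mu\}\cup\{x_\pi:\pi\in G\}$ | positive |
| 3 | $\{x_\mu\}\cup\{y_\pi:\pi\in G\}$ | negative |
| 4 | $\{x_\mu,y_\mu\}$ | negative |
| 5 | $\{x_\mu,x_\lambda,y_{\neg\lambda}\}$ | positive exactly when $\lambda$ is true |

There are $O(d^2)$ pools, and the listed outcomes depend only on $f(\xi)$.

We check disjunctness. Each $y_\mu$ has a pool of its own. Suppose that a set $Y$ with $|Y|\le2d$ and $x_\mu\notin Y$ meets every pool containing $x_\mu$. By the pools of types 2 and 3 for the clauses $z\vee\neg z$, the set $Y$ has exactly one $x$-item and one $y$-item for each variable. These items define assignments $\omega$ and $\omega'$, respectively. By the remaining pools of types 2 and 3, both assignments are computations of the circuit.

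The literal $\mu$ is false in $\omega$ because $x_\mu\notin Y$, and it is true in $\omega'$ because of the pool of type 4. So the two computations have different inputs, and hence different outputs. Choose an output literal $\lambda$ that is false in $\omega$ and true in $\omega'$. Then $\{x_\mu,x_\lambda,y_{\neg\lambda}\}$ avoids $Y$, a contradiction.

Finally, add $d^3$ ordinary negative items, and test them separately with a $(2d,1;1]$-disjunct matrix having $O(d^2\log n)$ rows. Such a matrix can be constructed in polynomial time (Porat and Rothschild, 2011). All these tests are negative, and the combined matrix is still disjunct. ∎

**Corollary 16.** *There is a polynomial-time constructible family of $(d+h,1;1]$-disjunct matrices, with $h=d$ and $O(d^2\log n)$ rows, that has no polynomial-time decoder in the 1-inhibitor model unless products of two primes can be factored in polynomial time. The same holds with polynomial-size circuits in place of polynomial time for both decoding and factoring.*

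**Proof.** For $r$-bit integers $\xi_1,\xi_2$, let $f(\xi_1,\xi_2)=(1,\xi_1\xi_2)$ if both are prime and $\xi_1\le\xi_2$. Otherwise let $f(\xi_1,\xi_2)=(0,\xi_1,\xi_2)$. This function is injective, and it is computable in polynomial time (Agrawal et al., 2004). Apply Theorem 15 to a circuit for $f$, for each $r$. ∎

**Remark 17.** Replace the gate clauses by a uniquely satisfiable formula and omit the pools of type 5. Then $\omega=\omega'$ in the proof, so the matrix is again disjunct. By Valiant and Vazirani (1986), a polynomial-time decoder for all $(d+h,1;1]$-disjunct matrices in the 1-inhibitor model, with $d$ and $h$ part of the input, would imply $\mathrm{NP}=\mathrm{RP}$.

## 6. CONCLUSION

For fixed parameters and under rSETH, Table 1 gives the exact exponent of decoding from disjunctness alone. Theorems 8 and 9 improve the decoders of Chang et al. (2013), and Theorem 13 shows that the resulting exponents cannot be lowered when they are at least 2.

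Two questions remain open. The constant $C$ in Theorem 13 depends on $\varepsilon$, so the theorem does not settle the exponent for designs whose number of rows is within a prescribed factor of the minimum. It would also be useful to know how quickly $w$ must grow with $n$ before the exponent falls.
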